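\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Hardware Cost of Faking a Location in a Proof-of-Work Model,\\ with Applications to Self-Dealing in Decentralized Physical Infrastructure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a network pays more for computing power in some places than in others, an operator can keep her hardware elsewhere and leave only a relay and a signing key at the rewarded location. Distance measurements then locate the relay. We determine how much hardware such a lie can be made to cost. In our model, classical messages travel at bounded speed, and work consists of evaluations of a random oracle by stationary machines of bounded rate. The operator has unlimited identities and relays, and controls an unknown set of the observers. The mechanism must pay honest machines in full despite $f$ faulty observers, and more than $f$ observers are independent of the operator.

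We introduce a geometric notion of a \emph{cover} of a location. For any reward schedule bounded between positive constants, the least factor by which self-dealing can inflate the operator's reward, over all mechanisms, equals the supremum of the ratio between the reward at a location and the total reward at one of its covers. A single mechanism comes within a factor $1+\eps$ of this optimum against all coalitions at once. If false covers are worth more than the locations they imitate by a fixed margin, the mechanism is strictly truthful for operators of bounded size.

We then compute the sizes of covers. With exact timing and $f=0$, faking a location in the convex hull of non-collinear independent observers in Euclidean space takes at least three times the claimed hardware. On a sphere with exact timing, $n$ well-placed observers of which any $k$ collude force a factor of $(n-2k-2f)/5$ at every location, and this is optimal up to a constant when $k+f<n/2$. We also bound the factor when timing is inexact.
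\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Relays, Hardware, and Self-Dealing}

A decentralized physical infrastructure network (DePIN) pays strangers to install equipment, and it usually cares where they install it. Milionis, Ernstberger, Bonneau, Kominers, and Roughgarden~\cite{MEBKR} modeled the resulting elicitation problem. A \emph{source} knows her location, and \emph{observers} measure distances to her, which she can enlarge but cannot shrink. They show that the location can be elicited if it is known to lie in the observers' convex hull. Among their motivations is checking that processing capacity is geographically spread out.

That guarantee concerns a source who occupies one point. A real operator can put a cheap relay holding her key at the claimed point and keep her processors wherever power is cheapest. She can register the same processors under many identities, and she can run some of the observers. We use \emph{self-dealing} for all of these together. For a publicly known coalition, \cite{MEBKR} show that the remaining observers must be able to identify the source, and they conclude that self-dealing calls for remedies outside the mechanism. Cryptography offers a similar warning. Chandran, Goyal, Moriarty, and Ostrovsky~\cite{CGMO} proved that colluding devices can defeat every classical position-verification protocol in the standard model, even under computational assumptions.

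The attack in~\cite{CGMO}, however, runs several copies of the honest prover. If that prover must keep an expensive machine busy, each copy needs a machine too. A lie that is possible may therefore still be unprofitable. This leads to three questions.
\begin{enumerate}
\item Which location-dependent rewards can be paid without making self-dealing profitable, when the designer does not know which observers collude?
\item When can truthful reporting of all the operator's hardware be made strictly optimal?
\item How large can the hardware cost of a false location be made, and where should the observers stand?
\end{enumerate}

\subsection{Our Contributions}

We measure computing power as in proof of work: a \emph{machine} evaluates a random oracle at a bounded rate. Machines are stationary and messages are classical. Everything except oracle evaluations is free to the source. Honest machines must be paid in full even if their messages are late by $\tau$ and $f$ observers misbehave, and we assume that more than $f$ observers are independent of the source. Our general results hold in every metric space, for every reward schedule $w$ bounded between positive constants.

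\begin{itemize}
\item We define the \emph{covers} of a site $x$ by a system of inequalities between distances (Definition~\ref{def:cover}). Machines placed on a cover $S$ can impersonate a machine at $x$ in every mechanism (Theorem~\ref{thm:imp}).

\item Covers are essentially the only attack. The best possible bound on the factor by which a source can inflate her reward is exactly
\[
\sup_{x}\ \sup_{S\text{ a cover of }x}\ \frac{w(x)}{\sum_{z\in S}w(z)} .
\]
One mechanism attains this bound up to a factor $1+\eps$ for all coalitions simultaneously, however the source shares her machines among her claims (Theorem~\ref{thm:mech}). Thus the gain from self-dealing can be made arbitrarily small if and only if no site pays more than one of its covers.

\item If covers that avoid $x$ pay more than $x$ by a fixed margin, then honest play is exactly optimal and every false report is strictly worse, for all sources up to any prescribed size (Theorem~\ref{thm:strict}).

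\item The size of the smallest cover far from $x$ is the optimal security level of classical position verification for computing power (Corollary~\ref{cor:pv}).
\end{itemize}

The geometry of covers gives concrete design rules.

\begin{itemize}
\item In Euclidean space with $\tau=f=0$, the convex hull condition of~\cite{MEBKR} survives self-dealing. Inside the hull of non-collinear independent observers, a false location costs at least three times the hardware. In the plane we give an exact formula for observers in general position (Proposition~\ref{prop:euclid}).

\item On a sphere with $\tau=0$, random antipodal pairs of observers make every false location cost at least $(n-2k-2f)/5$ times the hardware, whichever $k$ of the $n$ observers collude. No placement does better by more than a constant factor, and the protection disappears once $k+f\ge n/2$ (Theorem~\ref{thm:sphere}). Any reward schedule whose highest and lowest rates differ by less than that factor can be paid strictly truthfully to sources of bounded size.

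\item On the unit sphere with $0<\tau\le r\le 1$, misplacing hardware by more than $r$ costs a factor $\Omega(\sqrt{r/\tau})$, given enough observers and $(k+f)/n$ bounded below $1/2$. This order is tight when no independent observer is within $2r$ of the claimed site.
\end{itemize}

The model has real limits. It locates hashing power, and says nothing about storage or bandwidth. The large factors require honest latencies close to the best latencies available to an attacker. Some observers must also be independent of the source, as the impossibility result of~\cite{MEBKR} requires, although the mechanism need not know which ones.

\subsection{Related work}

Recent work builds on~\cite{MEBKR} in other directions. Qazi~\cite{Qazi} studies slashing and reputation on top of an audit that is assumed truthful. Song et al.~\cite{Song} treat Gaussian signals with non-colluding reporters. Systems for delay-based geolocation~\cite{BFTPoLoc,VerLoc,Alpay} bound the distance to whichever device answers the probes. GoAT~\cite{GoAT} aims to locate a resource, namely a stored file. Abdou~\cite{Abdou} uses client puzzles to limit how many clients a relaying middlebox can serve.

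The closest techniques come from secure positioning. \v{C}apkun and Hubaux~\cite{CH} introduced verifiable multilateration. Shmatikov and Wang~\cite{SW} and Chiang et al.~\cite{CHCH} couple the measurements of several verifiers, and the latter prove their scheme optimal among time-of-flight schemes and study attackers who share keys. These defenses presume that the attacker has no device at the claimed position. Our Theorem~\ref{thm:imp} is a refinement of the simulation in~\cite{CGMO}, which uses one copy of the prover per verifier. Splitting a challenge among the verifiers and hashing the pieces is a standard device in this area. We follow Unruh~\cite{Unruh} in using it and in modeling executions as circuits in spacetime.

Known ways around the impossibility of~\cite{CGMO} bound the attacker's retrieval or thermodynamic resources~\cite{CGMO,CRW}, or use quantum devices~\cite{Buhrman,Unruh,LLQ}. Gilboa, Jain, and Sattath~\cite{GJS} build consensus on the latter. Those protocols aim to show that some device is at the claimed point. Ours lets the attacker have devices everywhere and asks where the work is done.

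Pricing identities by computation goes back to Dwork and Naor~\cite{DN} and Douceur~\cite{Douceur}, and rate-limited random oracles are the usual model of mining~\cite{GKL}. Ordinary proof of work supports a flat reward per machine. To our knowledge, the characterization of location-dependent rewards, the matching bound on hardware for many simultaneous claims, and the bounds on covers are new.

\section{Setting}
\label{sec:model}

The source is risk-neutral, and she shares her payoff with the observers she controls. Observers receive a fixed fee, normalized to zero, so an independent observer loses nothing by following the protocol. Section~\ref{sec:remarks} discusses strict incentives for observers.

\subsection{The basic model}

Let $(M,d)$ be a metric space. A message sent from $y$ at time $t$ can be read at $y'$ from time $t+d(y,y')$ onward. Messages are authenticated. The observers stand at known points $p_1,\dots,p_n$. Machines can be placed on a set $\calX\subseteq M$ of \emph{sites}, and $R=\sup_{x\in\calX}\max_j d(x,p_j)$ is finite.

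\begin{enumerate}
\item \emph{Work.} There is a uniformly random function $\calO:\{0,1\}^*\to\{0,1\}^\lambda$. From time $0$ on, a machine can evaluate $\calO$, with any two of its evaluations at least $\delta>0$ apart in time. Apart from machines, only the mechanism can evaluate $\calO$.

\item \emph{Types.} The source's private type is her \emph{profile} $\mu$, a finite multiset of sites. She owns $\mu(x)$ machines at $x$ and $|\mu|$ machines in all.

\item \emph{Self-dealing.} The source controls a set $C\subseteq[n]$ of observers. The others, $H=[n]\setminus C$, are \emph{independent} and follow the protocol. She may place any number of \emph{relays} anywhere in $M$. These have unlimited memory, bandwidth and computation, but no access to $\calO$. All her devices share keys and random coins, and can read any message addressed to her or to $C$.

\item \emph{Mechanisms.} A mechanism has three phases. In \emph{registration}, before time $0$, it communicates with the participants. In the \emph{audit}, the source and the observers exchange timed messages. In \emph{settlement}, it communicates with them again and then pays or charges the source. Registration and settlement are untimed. The mechanism prescribes a program to each observer, and an \emph{honest} program for each profile, which runs at the sites of that profile.
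\end{enumerate}

Formally, an audit is a finite acyclic circuit. Every gate has a place and a time, and wires obey the speed limit. A gate computes an arbitrary function of its inputs and its owner's coins. A gate at a machine may also decide, from its inputs, to evaluate $\calO$ once. The rate limit must hold in every execution. Since gates can be arbitrarily dense in time, this allows the source to schedule her work adaptively.

A \emph{reward schedule} is a function $w:\calX\to(0,\infty)$ with finite \emph{spread} $\Lambda=\sup w/\inf w$. For a finitely supported function $g$ on $\calX$, we write $w(g)=\sum_x w(x)g(x)$ and $\|g\|=w(|g|)$. For a finite set $S$, we write $w(S)=\sum_{z\in S}w(z)$.

Fix a \emph{slack} $\tau\ge0$ and a \emph{fault tolerance} $f\ge0$. Throughout, we consider coalitions with $|H|>f$.

\begin{definition}[Payment and inflation]
A mechanism \emph{pays $w$} if an honest source with any profile $\mu$ receives at least $w(\mu)$ in expectation, even when all her audit messages leave $\tau$ late and up to $f$ observers deviate arbitrarily. Its \emph{inflation} against $C$ is the least $\rho$ such that, for every profile $\mu$, no strategy of a source controlling $C$ earns more than $\rho\, w(\mu)$ in expectation.
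\end{definition}

Inflation $1$ means that self-dealing gains nothing. The following notion determines how close to $1$ a mechanism can get.

\begin{definition}[Cover]
\label{def:cover}
Fix $x\in\calX$ and a nonempty $G\subseteq[n]$. A site $z$ \emph{serves} $j\in G$ if
\begin{equation}
\label{eq:serve}
d(p_i,z)+d(z,p_j)\ \le\ d(p_i,x)+d(x,p_j)+\tau\qquad\text{for all } i\in G .
\end{equation}
A finite set $S\subseteq\calX$ is a \emph{$G$-cover} of $x$ if each $j\in G$ is served by some $z\in S$. Given $H$, a \emph{cover} of $x$ is a $G$-cover for some $G\subseteq H$ with $|G|\ge|H|-f$. We put
\[
\rho_H(w)=\sup\{\,w(x)/w(S)\;:\;x\in\calX,\ S\text{ a cover of }x\,\}.
\]
\end{definition}

Condition~\eqref{eq:serve} says that a machine at $z$ can wait to hear from everyone in $G$ and still answer $j$ on time. Any finite set containing $x$ is a cover of $x$, so $1\le\rho_H(w)\le\Lambda$.

\subsection{Example: three observers}

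Let $\tau=f=0$, and let $x$ lie inside a triangle of three independent observers in the plane. A relay at $x$ passes any test based on pings. Suppose the observers instead ask for hashes of data that they supply jointly. The relay cannot compute these, and a single machine at $z\ne x$ is too far from at least one observer.

By the triangle inequality, a machine on the segment from $x$ to $p_j$ serves $j$. Three machines therefore form a cover, and Proposition~\ref{prop:euclid} shows that two machines away from $x$ never do. So a network whose sites lie in the triangle can let rewards vary by any factor below three. No mechanism can safely pay $x$ more than three times the rate at the sites surrounding it.

\section{Main results}
\label{sec:main}

The first theorem limits all mechanisms, including those that are told the coalition.

\begin{theorem}[Every cover is an attack]
\label{thm:imp}
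Let $S$ be a cover of $x$ and let $c\ge1$. In any mechanism, a source who controls $C$ and has $c$ machines at each site of $S$ can exactly reproduce the mechanism's view of an honest source with $c$ machines at $x$, whose messages are $\tau$ late and who faces at most $f$ deviating observers. Consequently, every mechanism that pays $w$ has inflation at least $\rho_H(w)$ against $C$.
\end{theorem}

\begin{proof}
Let $S$ be a $G$-cover, with $|H\setminus G|\le f$. Define a \emph{reference execution} as follows. An honest source has $c$ machines at $x$, and her messages are $\tau$ late. Call the source together with $C$ the \emph{inside}. All observers run their programs, except that those in $H\setminus G$ drop all audit messages to and from the inside.

Fix the inside's coins and its registration data. Each value computed inside is then a function of two kinds of data preceding it in the circuit: messages sent by $G$, and oracle values obtained at $x$.

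The real source exchanges no audit messages with $H\setminus G$, and puts a relay at $p_j$ for each $j\in G$. For $z\in S$ let
\[
b_z=\max\Big\{0,\ \max_{i\in G}\big(d(p_i,z)-d(p_i,x)\big)\Big\}.
\]
The machines at $z$ repeat every evaluation of the reference machines $b_z$ time units later, and send the results to the relays. This respects the rate limit. It is feasible by induction along the circuit. Indeed, a reference evaluation at time $t$ depends on preceding oracle values, which $z$ already has, and on messages sent by observers $i\in G$ by time $t-d(p_i,x)$, which reach $z$ by time $t+b_z$.

Let $j\in G$ be served by $z\in S$. Then
\begin{equation}
\label{eq:lag}
b_z+d(z,p_j)\le d(x,p_j)+\tau .
\end{equation}
This is~\eqref{eq:serve} if the inner maximum defining $b_z$ is nonnegative. Otherwise it follows from $d(z,p_j)<d(x,p_j)$.

Suppose $j$ reads a message from the inside at time $t$ in the reference execution. The messages from $G$ on which it depends can reach $p_j$ directly by time $t$, by the triangle inequality. The oracle values on which it depends were obtained by time $t-\tau-d(x,p_j)$, so by~\eqref{eq:lag} their copies from $z$ reach $p_j$ by time $t$. The relay at $p_j$ can therefore compute the message and deliver it on time.

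By induction along the circuit, all observers in $H$ see what they see in the reference execution. Registration and settlement are untimed, so the source and $C$ can play them as in the reference execution too. Taking $c=1$, a source with profile $S$ earns at least $w(x)$ in any mechanism that pays $w$.
\end{proof}

The matching mechanism is Algorithm~\ref{alg}. Its parameters are the output length $\lambda$ and a number $T$ of tasks per claim. It uses no prior and no information about $C$.

\begin{algorithm}
\caption{The audit mechanism}\label{alg}
\begin{enumerate}[label=\arabic*.]
\item The source registers a profile $\nu$, as a list of \emph{claims} $a$ with sites $x_a$. Each claim has $T$ \emph{tasks} $(a,\ell)$, with times $t_\ell=R+(\ell-1)\delta$ for $\ell=1,\dots,T$.
\item For each task, observer $j$ draws a fresh uniform \emph{share} $\sigma_j\in\{0,1\}^\lambda$ at time $t_\ell-d(p_j,x_a)$ and sends it to the source.
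\item At time $t_\ell$, the machine for claim $a$ forms $q=(a,\ell,\sigma_1,\dots,\sigma_n)$, using zeros for missing or malformed shares. It sends $(q,\calO(q))$ to all observers. We call $(a,\ell)$ the \emph{label} of $q$.
\item Observer $j$'s deadline is $t_\ell+d(x_a,p_j)+\tau$. If by then $j$ has received from the source exactly one pair $(q,y)$ with this label, and $q$ has $j$'s share in position $j$, then $j$ \emph{records} the pair. The observers submit their records at settlement.
\item A task \emph{passes} if at least $n-f$ observers recorded the same pair $(q,y)$ and $y=\calO(q)$. For each claim $a$, the mechanism checks one uniformly random task. It pays $w(x_a)$ if that task passes, and charges $w(x_a)$ otherwise.
\end{enumerate}
\end{algorithm}

An honest source registers $\nu=\mu$. The observers who do not deviate all record her pair, so every task passes and she receives exactly $w(\mu)$. Hence the mechanism pays $w$.

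For the analysis, put
\[
\eta=\frac{2R+\tau}{\delta T},\qquad \zeta=n2^{-\lambda}.
\]
Fix a strategy of the source. She learns nothing before registering, so we may take $\nu$ to be deterministic. All deadlines fall by time $t^*=2R+(T-1)\delta+\tau$, and each machine makes at most $(1+\eta)T$ evaluations by then. Let $Q_{a\ell}$ be the number of her evaluations with label $(a,\ell)$ up to time $t^*$, and let $S_{a\ell}$ be the set of sites at which they occur. An evaluation has at most one label, so in every execution
\begin{equation}
\label{eq:budget}
\sum_{a,\ell}Q_{a\ell}\le(1+\eta)T|\mu|,
\qquad
\sum_{a,\ell}w(S_{a\ell})\le(1+\eta)T\,w(\mu).
\end{equation}

The key fact is that each passing task is paid for by a whole cover's worth of evaluations, however the source schedules her machines.

\begin{lemma}[A passing task exhibits a cover]
\label{lem:key}
For every task $(a,\ell)$,
\[
\Pr\big[(a,\ell)\text{ passes and }S_{a\ell}\text{ is not a cover of }x_a\big]\le\zeta\,(1+\E Q_{a\ell}).
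\]
\end{lemma}

\begin{proof}
Write $x=x_a$. We exclude two events.

The first is that, for some $i\in H$, one of the $Q_{a\ell}$ evaluations has the true share $\sigma_i$ in position $i$, although its place $z$ and time $t$ satisfy
\[
t<t_\ell-d(p_i,x)+d(p_i,z).
\]
No path in the circuit leads from the drawing of $\sigma_i$ to a gate at such a place and time. Whether that gate evaluates $\calO$, and on which input, is therefore independent of $\sigma_i$. Given that it evaluates an input with this label, position $i$ equals $\sigma_i$ with probability at most $2^{-\lambda}$. Summing over gates and over $i$ bounds the probability of the event by $\zeta\,\E Q_{a\ell}$.

The second event is that some $j\in H$ records a pair $(q,y)$ with $y=\calO(q)$, although $q$ was not evaluated at any place $z$ and time $t$ with
\begin{equation}
\label{eq:past}
t+d(z,p_j)\le t_\ell+d(x,p_j)+\tau .
\end{equation}
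By the triangle inequality, the set of gates satisfying~\eqref{eq:past} is closed under taking predecessors. After fixing all coins and shares, these gates form a deterministic oracle algorithm that outputs $j$'s record. Conditioned on that algorithm's queries and answers, the value of $\calO$ at an unqueried input is uniform. So this event has probability at most $2^{-\lambda}$ for each $j$, and at most $\zeta$ in all.

Suppose neither event occurs and the task passes with the pair $(q,y)$. Let $G$ be the set of independent observers who recorded this pair. Then $|G|\ge n-f-|C|=|H|-f\ge1$, and $q$ contains the true share of every $i\in G$.

Fix $j\in G$. Since the second event fails, $q$ was evaluated at some $z\in S_{a\ell}$ at a time $t$ satisfying~\eqref{eq:past}. Since the first event fails, $t\ge t_\ell-d(p_i,x)+d(p_i,z)$ for all $i\in G$. Together these inequalities give~\eqref{eq:serve}. Thus $S_{a\ell}$ is a $G$-cover of $x$.
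\end{proof}

\begin{theorem}[Optimal inflation]
\label{thm:mech}
Let $0<\eps\le1$, and choose $T$ and $\lambda$ so that $\eta\le\eps/4$ and $\zeta\le\eps/(8\Lambda)$. Then Algorithm~\ref{alg} pays $w$ and has inflation at most $(1+\eps)\rho_H(w)$ against every coalition with $|H|>f$.

Hence $\rho_H(w)$ is the infimum of the inflation over all mechanisms that pay $w$. This infimum equals $1$ if and only if $w(x)\le w(S)$ for every site $x$ and every cover $S$ of $x$.
\end{theorem}

\begin{proof}
Let $P_{a\ell}$ be the probability that the task passes, and let $V_{a\ell}$ be the probability that $S_{a\ell}$ is a cover of $x_a$. The expected payment is
\begin{equation}
\label{eq:U}
U=\frac1T\sum_{a,\ell}w(x_a)\,(2P_{a\ell}-1),
\qquad\text{where}\quad
P_{a\ell}\le V_{a\ell}+\zeta+\zeta\,\E Q_{a\ell}
\end{equation}
by Lemma~\ref{lem:key}. For $P\le1$ and $\zeta\le1/2$ we have $2P-1\le(P-\zeta)/(1-\zeta)$. Therefore
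\[
U\le\frac1{(1-\zeta)T}\sum_{a,\ell}w(x_a)\big(V_{a\ell}+\zeta\,\E Q_{a\ell}\big).
\]
Whenever $S_{a\ell}$ is a cover, $w(x_a)\le\rho_H(w)\,w(S_{a\ell})$. Also $(\sup w)|\mu|\le\Lambda w(\mu)$. So~\eqref{eq:budget} gives
\[
U\le\frac{1+\eta}{1-\zeta}\big(\rho_H(w)+\zeta\Lambda\big)\,w(\mu)\le(1+\eps)\,\rho_H(w)\,w(\mu).
\]
The remaining statements follow by combining this with Theorem~\ref{thm:imp}.
\end{proof}

The bound does not depend on the number of claims, so extra identities do not help. With a margin in the cover inequalities, the mechanism also recovers the profile itself.

\begin{theorem}[Strict truthfulness]
\label{thm:strict}
Let $0<\gamma<1$, and suppose that $w(x)\le(1-\gamma)w(S)$ for every site $x$ and every cover $S$ of $x$ with $x\notin S$. Choose the parameters as in Theorem~\ref{thm:mech}, with also $\zeta\le\gamma/8$. Then a source with profile $\mu$ who registers $\nu$ earns in expectation at most
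\[
(1+\eps)\,w(\mu)-\frac\gamma4\,\|\nu-\mu\| .
\]
In particular, if $|\mu|\le N$ and $\eps<\gamma/(4N\Lambda)$, then honest play is optimal, and every strategy that registers $\nu\ne\mu$ is strictly worse.
\end{theorem}

\begin{proof}
Call a task $(a,\ell)$ \emph{local} if $x_a\in S_{a\ell}$. Call it \emph{remote} if $S_{a\ell}$ is a cover of $x_a$ that omits $x_a$. Let $Tu(x)$ and $Tv(x)$ be the expected numbers of local and remote tasks among the claims at $x$. Put
\[
g=\nu-u-v,\qquad h=(1+\eta)\mu-u .
\]
Clearly $g\ge0$. Each local task at $x$ uses its own evaluation at $x$, so $h\ge0$. Moreover, at most $Th(z)$ evaluations at $z$ are left for remote tasks in expectation. The hypothesis therefore gives $w(v)\le(1-\gamma)w(h)$, and so
\[
w(h)-w(v)\ \ge\ \gamma\,w(h)\ \ge\ \tfrac\gamma2\big(w(h)+w(v)\big).
\]
Since $\nu-(1+\eta)\mu=g+v-h$, it follows that
\begin{equation}
\label{eq:loss}
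w(g)+w(h)-w(v)\ \ge\ \tfrac\gamma2\,\|\nu-(1+\eta)\mu\|\ \ge\ \tfrac\gamma2\big(\|\nu-\mu\|-\eta\,w(\mu)\big).
\end{equation}
The set $S_{a\ell}$ is a cover exactly when the task is local or remote. Thus~\eqref{eq:budget} and~\eqref{eq:U} give
\[
U\le w(2u+2v-\nu)+2\zeta\,w(\nu)+2\zeta\Lambda(1+\eta)\,w(\mu).
\]
Here $2u+2v-\nu=(1+\eta)\mu-(g+h-v)$, and $w(\nu)\le w(\mu)+\|\nu-\mu\|$. Substituting~\eqref{eq:loss} yields
\[
U\le\Big(1+\tfrac32\eta+2\zeta+2\zeta\Lambda(1+\eta)\Big)w(\mu)-\Big(\frac\gamma2-2\zeta\Big)\|\nu-\mu\|,
\]
which implies the stated bound.

If $\nu\ne\mu$, then $\|\nu-\mu\|\ge\inf w$, while $\eps\, w(\mu)\le\eps N\Lambda\inf w<\frac\gamma4\inf w$. So $U<w(\mu)$. If $\nu=\mu$, the payment never exceeds $w(\mu)$, which honest play attains.
\end{proof}

Only the uniformity of the margin separates this condition from a necessary one. If some cover $S$ omitting $x$ has $w(x)\ge w(S)$, then by Theorem~\ref{thm:imp} the profile $S$ earns at least $w(S)$ by lying, in every mechanism that pays $w$.

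\section{Extensions}

\subsection{Position verification}

The same analysis gives a security guarantee that involves no payments. For $r\ge0$, let $\kappa_H(x,r)$ be the least size of a cover of $x$ whose sites are all at distance greater than $r$ from $x$. It is infinite if there is no such cover. We abbreviate $\kappa_H(x)=\kappa_H(x,0)$.

\begin{corollary}[The hardware cost of a false location]
\label{cor:pv}
Let $0<\eps<1$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa_H(x,r)$ is finite, then in every mechanism $c\,\kappa_H(x,r)$ machines, all farther than $r$ from $x$, can impersonate $c$ machines at $x$.
\item Run Algorithm~\ref{alg} with $\eta\le\eps/2$, checking $s$ independent random tasks per claim. Suppose each of $c$ claims is at a site $x$ that has $\kappa_H(x,r)\ge K$ and no machine of the source within distance $r$. If $|\mu|\le(1-\eps)cK$, then all checks of these claims succeed with probability at most
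\[
e^{-\eps s/2}+\zeta T(c+2|\mu|).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:imp}. For (b), sum Lemma~\ref{lem:key} over the $cT$ tasks. Except with probability $\zeta T(c+2|\mu|)$, each passing task uses at least $K$ evaluations. By~\eqref{eq:budget}, at most $(1+\eta)(1-\eps)cT\le(1-\eps/2)cT$ tasks then pass. Some claim thus fails an $\eps/2$ fraction of its tasks, and it survives $s$ checks with probability at most $e^{-\eps s/2}$.
\end{proof}

\subsection{Observers, other sources, and communication}
\label{sec:remarks}

The bounds depend on the observers only through $H$, apart from the choice of $T$ and $\lambda$. In particular, the positions of colluding observers do not affect the covers. Strict incentives to report records truthfully can be added on the equilibrium path. Ask the source at settlement what each observer should have recorded, and fine any observer who reports otherwise. No fine is charged when everyone is honest, and fines can only lower a coalition's payoff, so Theorems~\ref{thm:mech} and~\ref{thm:strict} still hold.

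Many sources can be audited together. An honest machine evaluates only inputs bearing its own label, so it cannot be tricked into doing another source's work. Lemma~\ref{lem:key} is therefore unaffected.

Algorithm~\ref{alg} sends shares for every evaluation. To reduce communication, let a task ask for the XOR of $W$ oracle values, on inputs that differ in a counter. Space the tasks $W\delta$ apart and extend the deadlines by $(W-1)\delta$. An XOR with an unevaluated term is uniform, so the proof of Lemma~\ref{lem:key} applies to each term separately. The upper bound of Theorem~\ref{thm:mech} then holds with covers defined by the slack $\tau+(W-1)\delta$.

\section{Applications}

It remains to find out how large covers must be. With $x$ and $G$ fixed, write
\[
\Delta_z(p)=d(p,z)-d(p,x),\qquad m_z=\max_{i\in G}\Delta_z(p_i).
\]
Then $z$ serves $j$ exactly when $\Delta_z(p_j)\le\tau-m_z$.

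In the plane or on the sphere, let $e_i$ be the unit direction from $x$ toward $p_i$. It is defined unless $p_i$ equals $x$ or is antipodal to $x$. On the circle of directions, color the points $e_i$ \emph{black} and the points $-e_i$ \emph{white}, for $i\in G$. The next lemma supplies covers, and is proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:arc}
In the plane or on the sphere, suppose $x$ is interior to $\calX$ and all the $e_i$ are defined. Let $A$ be either a single direction or an open arc containing no white point. Then some site $z\ne x$ serves every $j\in G$ with $e_j\in A$.
\end{lemma}

\subsection{Euclidean networks}

\begin{proposition}[Convex hulls and alternations]
\label{prop:euclid}
Let $M$ be a Euclidean space, let $\tau=f=0$, and suppose the independent observers are not collinear.
\begin{enumerate}[label=(\alph*)]
\item If $x$ is in their convex hull, then $\kappa_H(x)\ge3$.
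\item If $x$ is outside their convex hull and interior to $\calX$, then $\kappa_H(x)=1$.
\item Suppose $M$ is the plane, $x$ is interior to $\calX$, and no line through $x$ contains two independent observers. Then $\kappa_H(x)$ is the number of maximal runs of consecutive black points on the circle of directions.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $f=0$, we have $G=H$.

(a) Write $x=\sum_i\theta_ip_i$ as a convex combination. For every point $y$,
\[
\sum_i\theta_i\big(d(p_i,y)^2-d(p_i,x)^2\big)=d(x,y)^2 .
\]
So every $y\ne x$ is strictly farther than $x$ from some independent observer, as in the convex hull argument of~\cite{MEBKR}. In particular, $m_z>0$ for all $z\ne x$.

Suppose $\{z,z'\}$ is a cover that omits $x$, where possibly $z=z'$. Put $m=m_z$ and $m'=m_{z'}$. If $z$ serves $j$, then $\Delta_z(p_j)\le-m$ and $\Delta_{z'}(p_j)\le m'$, and symmetrically if $z'$ serves $j$. Either way, $m'\Delta_z(p_j)+m\Delta_{z'}(p_j)\le0$. For $y=(m'z+mz')/(m+m')$, convexity of the distance gives
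\[
d(p_j,y)\le\frac{m'\,d(p_j,z)+m\,d(p_j,z')}{m+m'}\le d(p_j,x)\qquad\text{for all }j\in H.
\]
Hence $y=x$, which implies $z\ne z'$, and the first inequality is an equality for every $j$. This puts every $p_j$ on the line through $z$ and $z'$, a contradiction.

(b) Moving $x$ slightly toward the nearest point of the hull decreases its distance to every independent observer. The resulting site serves them all.

(c) The $2|H|$ colored points are distinct. Each black run lies in an open arc with no white point, so by Lemma~\ref{lem:arc} one site serves it.

Conversely, let $z\ne x$ and $u=z-x$. Convexity gives $\Delta_z(p_i)\ge-\ip{u}{e_i}$. So if $z$ serves $j$, then $\ip{u}{e_j}\ge\max_{i\in H}\ip{u}{-e_i}$. The directions satisfying this inequality form a closed arc with no white point in its interior. All observers served by $z$ therefore belong to one run.
\end{proof}

Suppose, under the hypotheses of the proposition, that $\calX$ lies in the hull of the independent observers. Then Theorem~\ref{thm:strict} applies to every reward schedule of spread $\Lambda<3$, with $\gamma=1-\Lambda/3$.

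More observers allow a larger spread. At the center of a regular $n$-gon with $n$ odd, the colors alternate and there are $n$ black runs. Deleting an observer lowers this number by at most two. So $\kappa_H\ge n-2k$ at the center against any $k$ colluders. The next result obtains this order of magnitude at all sites at once.

\subsection{Planetary networks}

Let $M=\calX$ be the unit sphere in $\mathbb{R}^3$ with the great-circle distance. Let $k$ bound the size of the coalition, assume $n>k+f$, and put
\[
D=n-2(k+f).
\]
For even $n$, the \emph{antipodal placement} puts observers at $\pm\xi_1,\dots,\pm\xi_{n/2}$, where the $\xi_i$ are independent and uniform on the sphere. The source may choose her coalition and her claims after seeing the placement. We need one estimate, proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:band}
Let $x\ne z$, and let $p$ be uniform on the sphere. For every interval $I$ of length $\beta$,
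\[
\Pr[\Delta_z(p)\in I]\le3\sqrt{\beta/d(x,z)} .
\]
\end{lemma}

\begin{theorem}[The cost of a false location on the sphere]
\label{thm:sphere}
There is an absolute constant $B$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\tau=0$. Almost surely, the antipodal placement has $\kappa_H(x)\ge D/5$ for all $x$ and all coalitions of size at most $k$.
\item For every placement, every $\tau\ge0$, and every $x$ that is neither at nor antipodal to an observer, some coalition of size $k$ has $\kappa_H(x)\le1+\frac32\max\{D,0\}$.
\item Let $\tau\ge0$, $0<r\le1$ and $D>0$. With probability at least $1-1/n$, the antipodal placement has, for all $x$ and all coalitions of size at most $k$,
\[
\kappa_H(x,r)\ \ge\ K:=\frac{D}{B\big(n\sqrt{\tau/r}+\log(n/r)\big)} .
\]
\item Let $\tau>0$ and $0<r\le1$. For every placement, if no independent observer is within distance $2r$ of $x$, then $\kappa_H(x,r)\le B\big(1+\sqrt{r/\tau}\big)$.
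\end{enumerate}
\end{theorem}

\begin{proof}
We start with an observation used in both (a) and (c). A set $G$ in Definition~\ref{def:cover} omits at most $k+f$ observers. So at least $D$ of its members have their antipode in $G$ as well. Call these members \emph{paired}.

Since $d(-p,y)=\pi-d(p,y)$, we have $\Delta_z(-p)=-\Delta_z(p)$. Thus $\Delta_z(p_j)\ge-m_z$ for every paired $j$. If $z$ also serves $j$, then
\begin{equation}
\label{eq:band}
-m_z\le\Delta_z(p_j)\le-m_z+\tau .
\end{equation}
It suffices to bound the number of observers in any band of this form, because a cover must serve all the paired observers.

(a) Almost surely, no three of the $\xi_i$ lie on a great circle, and no nonzero quadratic form vanishes at six of them. Indeed, each such coincidence is the vanishing of a determinant that is a nonzero polynomial, homogeneous in each point.

We show that for $z\ne x$, each level set $\{p:\Delta_z(p)=c\}$ contains at most five observers. If $c=0$, the level set is a great circle and contains at most four. If $c\ne0$, it contains at most one observer from each antipodal pair. Taking cosines in $d(p,z)=d(p,x)+c$ and squaring shows that its points are zeros of the quadratic form
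\[
F(p)=\ip{p}{z-(\cos c)\,x}^2-(\sin^2c)\big(\ip pp-\ip px^2\big).
\]
The first term has rank at most one, and the form $\ip pp-\ip px^2$ has rank two. So $F$ is identically zero only if $\sin c=0$ and $z=(\cos c)x$. In that case $z=-x$ and $c=\pm\pi$, and the level set is a single point. Otherwise $F$ vanishes on at most five antipodal pairs. By~\eqref{eq:band}, each site $z\ne x$ serves at most five paired observers.

(b) Choose a direction $u$ at $x$ that is orthogonal to no $e_i$. Say that $i$ is \emph{behind} if $\ip u{e_i}<0$. Reversing $u$ if necessary, at most $n/2$ observers are behind. Remove $k+f$ observers, starting with those behind. Let $C$ consist of $k$ of the removed observers, and let $G$ be the set of those not removed. Then $b\le\max\{D,0\}/2$ members of $G$ are behind.

The open half-circle centered at $u$ contains at most $b$ white points, which cut it into at most $b+1$ open arcs. Apply Lemma~\ref{lem:arc} to each of these arcs, to each of these white points, and to the direction of each member of $G$ that is behind. This gives a $G$-cover of size at most $3b+1$ that omits $x$.

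(c) Let $\theta=r/n^2$, and fix a set of $O(\theta^{-2})$ points that comes within $\theta$ of every point of the sphere. Consider a band~\eqref{eq:band} with $d(x,z)>r$. Round $x$ and $z$ to this set, and round $-m_z$ down to a multiple of $\theta$. The band is then contained in one of $O(\theta^{-5})$ fixed bands, each of width $\tau+5\theta$ and defined by two points at distance at least $r/2$.

By Lemma~\ref{lem:band}, each fixed band has normalized area $O(\sqrt{\tau/r}+1/n)$. The number of points $\xi_i$ in it is binomial, and so is the number of points $-\xi_i$. A binomial variable with mean $m$ is at least $t$ with probability at most $2^{-t}$, whenever $t\ge2em$. By a union bound, with probability at least $1-1/n$ every fixed band contains $O(n\sqrt{\tau/r}+\log(n/r))$ observers. This bounds the number of paired observers served by any site farther than $r$ from $x$.

(d) Let $\varrho=3r/2$, and let $z$ be at distance $\varrho$ from $x$. Consider an independent observer at $p$, with $\alpha=d(p,x)\ge2r$, and let $\varphi$ be the angle at $x$ between $p$ and $z$. Write $d(p,z)=\alpha-\varrho+h$, where $0\le h\le2\varrho$. Since $m_z\le\varrho$, the site $z$ serves this observer if $h\le\tau$.

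If $\alpha=\pi$, then $h=0$. Otherwise, the spherical law of cosines gives
\[
2\sin(\alpha-\varrho+h/2)\sin(h/2)=\sin\alpha\,\sin\varrho\,(1-\cos\varphi).
\]
The angle $\alpha-\varrho+h/2$ lies in $[\alpha/4,\alpha]$, so by concavity its sine is at least $(\sin\alpha)/4$. Using $\sin(h/2)\ge h/\pi$ and $1-\cos\varphi\le\varphi^2/2$, we get $h\le\pi\varrho\varphi^2$. Hence $O(1+\sqrt{r/\tau})$ equally spaced sites on the circle of radius $\varrho$ form a cover.
\end{proof}

Combining these bounds with Section~\ref{sec:main} shows how strongly a planetary network can favor some locations over others.

\begin{corollary}[Location-dependent rewards on the sphere]
\label{cor:sphere}
Consider coalitions of size at most $k$.
\begin{enumerate}[label=(\alph*)]
\item Let $\tau=0$. Almost surely, the antipodal placement has the following property. For every reward schedule of spread $\Lambda<D/5$ and every $N$, Algorithm~\ref{alg} with suitable parameters is strictly truthful, in the sense of Theorem~\ref{thm:strict}, for all sources with at most $N$ machines.
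\item For every placement and every $\Lambda>1+\frac32\max\{D,0\}$, there are a reward schedule of spread $\Lambda$ and a coalition against which every mechanism that pays the schedule has inflation greater than $1$.
\item Suppose the event of Theorem~\ref{thm:sphere}(c) holds, $\Lambda\le K$, and $\ln w$ is $L$-Lipschitz. Then Algorithm~\ref{alg}, with the parameters of Theorem~\ref{thm:mech}, has inflation at most $(1+\eps)e^{Lr}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), every cover $S$ that omits $x$ has $w(S)\ge(D/5)\inf w$. So Theorem~\ref{thm:strict} applies with $\gamma=1-5\Lambda/D$.

For (b), take $x$ as in Theorem~\ref{thm:sphere}(b). Let $w(x)=\Lambda$ and $w=1$ elsewhere, and apply Theorem~\ref{thm:imp}.

For (c), a cover $S$ of $x$ either has a site within distance $r$ of $x$, or has at least $K$ sites. In the first case $w(x)\le e^{Lr}w(S)$, and in the second $w(x)\le w(S)$. Now apply Theorem~\ref{thm:mech}.
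\end{proof}

\newpage
\begin{thebibliography}{99}

\bibitem{Abdou} A.~Abdou. Internet location verification: Challenges and solutions. arXiv:1802.05169, 2018.

\bibitem{Alpay} F.~Alpay and T.~Alpay. Unprivileged topology certificates for cloud GPU attestation. arXiv:2606.24934, 2026.

\bibitem{Buhrman} H.~Buhrman, N.~Chandran, S.~Fehr, R.~Gelles, V.~Goyal, R.~Ostrovsky, and C.~Schaffner. Position-based quantum cryptography: Impossibility and constructions. In \emph{CRYPTO}, 2011.

\bibitem{CH} S.~\v{C}apkun and J.-P.~Hubaux. Secure positioning in wireless networks. \emph{IEEE Journal on Selected Areas in Communications}, 24(2), 2006.

\bibitem{CGMO} N.~Chandran, V.~Goyal, R.~Moriarty, and R.~Ostrovsky. Position-based cryptography. \emph{SIAM Journal on Computing}, 43(4):1291--1341, 2014. Preliminary version in \emph{CRYPTO}, 2009.

\bibitem{CHCH} J.~T.~Chiang, J.~J.~Haas, J.~Choi, and Y.-C.~Hu. Secure location verification using simultaneous multilateration. \emph{IEEE Transactions on Wireless Communications}, 2012.

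\bibitem{CRW} X.~Coiteux-Roy and S.~Wolf. Unconditional proofs-of-work and other possibilities of thermodynamic cryptography. arXiv:2210.13278, 2022.

\bibitem{Douceur} J.~R.~Douceur. The Sybil attack. In \emph{IPTPS}, 2002.

\bibitem{DN} C.~Dwork and M.~Naor. Pricing via processing or combatting junk mail. In \emph{CRYPTO}, 1992.

\bibitem{GKL} J.~Garay, A.~Kiayias, and N.~Leonardos. The Bitcoin backbone protocol: Analysis and applications. In \emph{EUROCRYPT}, 2015.

\bibitem{GJS} D.~Gilboa, S.~Jain, and O.~Sattath. Decentralized consensus from quantum proof of position. arXiv:2602.22195, 2026.

\bibitem{VerLoc} K.~Kohls and C.~Diaz. VerLoc: Verifiable localization in decentralized systems. arXiv:2105.11928, 2021.

\bibitem{LLQ} J.~Liu, Q.~Liu, and L.~Qian. Beating classical impossibility of position verification. arXiv:2109.07517, 2021.

\bibitem{GoAT} D.~Maram, M.~Kelkar, I.~Bentov, and A.~Juels. GoAT: File geolocation via anchor timestamping. In \emph{Financial Cryptography and Data Security}, 2024.

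\bibitem{MEBKR} J.~Milionis, J.~Ernstberger, J.~Bonneau, S.~D.~Kominers, and T.~Roughgarden. Incentive-compatible recovery from manipulated signals, with applications to decentralized physical infrastructure. arXiv:2503.07558, 2025.

\bibitem{Qazi} M.~Qazi. A repeated-game framework for incentives in decentralized infrastructure protocols. arXiv:2608.12576, 2026.

\bibitem{BFTPoLoc} P.~Sheng et al. BFT-PoLoc: A Byzantine fortified trigonometric proof of location protocol using Internet delays. arXiv:2403.13230, 2024.

\bibitem{SW} V.~Shmatikov and M.-H.~Wang. Secure verification of location claims with simultaneous distance modification. In \emph{ASIAN}, 2007.

\bibitem{Song} J.~Song, T.~Rolandi, A.~Novocky, E.~Biffis, and W.~Knottenbelt. Manipulation-resistant oracles via continuous peer prediction. arXiv:2610.35888, 2026.

\bibitem{Unruh} D.~Unruh. Quantum position verification in the random oracle model. In \emph{CRYPTO}, 2014.

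\end{thebibliography}

\newpage
\appendix
\section{Proofs Deferred from the Main Text}
\label{app}

\subsection{Proof of Lemma~\ref{lem:arc}}

\begin{proof}
Suppose $A$ is a single direction. Let $z$ lie a small distance $s$ from $x$ in that direction. If $e_j\in A$, then $z$ is on a shortest path from $x$ to $p_j$, so $\Delta_z(p_j)=-s$. Also $m_z\le s$ by the triangle inequality. Hence $z$ serves $j$.

Suppose $A$ is an open arc with no white point, and let $u$ be its midpoint. Every point of $A$ makes a strictly smaller angle with $u$ than every white point does. So $\ip u{e_i+e_j}>0$ for all $i,j\in G$ with $e_j\in A$. For $z$ at distance $s$ from $x$ in direction $u$,
\[
\Delta_z(p_i)+\Delta_z(p_j)=-s\,\ip u{e_i+e_j}+o(s).
\]
For small $s$, this is negative for all of these finitely many pairs.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:band}}

\begin{proof}
Put $\varrho=d(x,z)$. We may assume $\beta\le1$, since otherwise the claimed bound exceeds $1$. Let $\alpha=d(p,x)$, and let $\varphi$ be the angle at $x$ between $p$ and $z$, measured from any fixed direction if $z=-x$. These variables are independent, $\alpha$ has density $\frac12\sin\alpha$ on $[0,\pi]$, and $\varphi$ is uniform on $[0,\pi]$. They satisfy
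\begin{equation}
\label{eq:cos}
\cos d(p,z)=\cos\alpha\cos\varrho+\sin\alpha\sin\varrho\cos\varphi .
\end{equation}

For $0\le\varphi_1\le\varphi_2\le\pi$ we have
\[
\cos\varphi_1-\cos\varphi_2\ \ge\ 2\sin^2\frac{\varphi_2-\varphi_1}2\ \ge\ 2\Big(\frac{\varphi_2-\varphi_1}\pi\Big)^2 .
\]
So $\cos\varphi$ falls in any given interval of length $J$ with probability at most $\sqrt{J/2}$. Given $\alpha$, and provided $\sin\alpha\sin\varrho>0$, the event $\Delta_z(p)\in I$ confines $\cos\varphi$ to an interval of length $\beta/(\sin\alpha\sin\varrho)$, by~\eqref{eq:cos}. Therefore
\begin{equation}
\label{eq:cond}
\tfrac12\sin\alpha\cdot\Pr[\Delta_z(p)\in I\mid\alpha]\ \le\ \frac1{2\sqrt2}\sqrt{\frac{\beta\sin\alpha}{\sin\varrho}} .
\end{equation}

If $\varrho\le\pi/2$, then $\sin\varrho\ge2\varrho/\pi$. Integrating~\eqref{eq:cond} over $\alpha$ gives at most $\frac{\pi^{3/2}}4\sqrt{\beta/\varrho}$, as required.

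Now let $\varrho>\pi/2$. By~\eqref{eq:cond}, the values of $\alpha$ with $\sin\alpha<\sin\varrho$ contribute at most $\frac\pi{2\sqrt2}\sqrt\beta$. The other values form the interval $[\pi-\varrho,\varrho]$. On it, the derivative of~\eqref{eq:cos} in $\alpha$ is at least
\[
\sin\alpha\,|\cos\varrho|-|\cos\alpha|\sin\varrho\ \ge\ 0 .
\]
So for fixed $\varphi$, the distance $d(p,z)$ is nonincreasing in $\alpha$ there, and $\Delta_z(p)=d(p,z)-\alpha$ decreases at rate at least $1$. These values of $\alpha$ therefore contribute at most $\beta/2$. The total is at most
\[
\Big(\frac\pi{2\sqrt2}+\frac12\Big)\sqrt\beta\ \le\ 3\sqrt{\beta/\pi}\ \le\ 3\sqrt{\beta/\varrho}. \qedhere
\]
\end{proof}

\end{document}
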